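\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of the lower bound on size of branch-and-bound trees for lot-sizing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Shah gave an $n$-period lot-sizing instance on which branch-and-bound needs at least $2^{(n/2)-1}$ leaves, whatever split disjunctions it uses. We give a shorter proof, based on postponing a single unit of production. The same proof raises the bound to the $n$-th Fibonacci number.
\end{abstract}

\section{Introduction}

\subsection{Branch-and-bound procedure}

The branch-and-bound procedure of Land and Doig~\cite{LD} solves a mixed integer linear program (MILP) by repeatedly splitting its linear programming (LP) relaxation. Consider a minimization problem with continuous variables $x$, integer variables $y$ and optimal value $OPT$. In a \emph{general} branch-and-bound tree, the two children of a node are obtained by imposing the two sides of a split disjunction
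\[
\left(\pi^\top y \le \eta\right) \vee \left(\pi^\top y \ge \eta+1\right),
\]
with $\pi$ and $\eta$ integral. The tree is \emph{simple} if every $\pi$ is a unit vector. The inequalities imposed on the path from the root to a node are its \emph{branching constraints}. Every integer vector $y$ satisfies the branching constraints of exactly one leaf.

A tree \emph{solves} the MILP if the LP at each leaf is infeasible, has an optimal solution with $y$ integral, or has value no smaller than that of some feasible solution of the MILP. In all three cases, the LP at the leaf has no feasible point of cost less than $OPT$. This is the only consequence of the definition that we use.

\paragraph{Upper bounds on size of branch-and-bound trees.}
Small trees exist for several models of random integer programs. See Pataki, Tural and Wong~\cite{PTW} for general trees, and Dey, Dubey and Molinaro~\cite{DDMrandom} for simple trees.

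\paragraph{Lower bounds on size of branch-and-bound trees.}
Exponential lower bounds for simple trees go back to Jeroslow~\cite{J} and Chv\'atal~\cite{C}. For general trees, Dadush and Tiwari~\cite{DT} obtained such a bound for the cross-polytope. Dey, Dubey and Molinaro~\cite{DDM} sharpened it, and also treated packing, covering and travelling salesman instances.

One way to prove a lower bound is to find many integer points, no two of which can share a leaf because of a point on the segment between them. This idea is used for the cross-polytope in~\cite{DDM} and for lot-sizing by Dey and Shah~\cite{DS}, and we use it too. It is a relative of the hiding sets of Kaibel and Weltge~\cite{KW}; see the discussion in~\cite{GP}.

\subsection{Lot-sizing problem}

In the lot-sizing problem, period $j \in \{1,\dots,n\}$ has a demand $d_j$, a unit production cost $p_j$ and a set-up cost $f_j$. Let $x_j$ be the amount produced in period $j$, let $y_j$ indicate a set-up, and write $d_{i,j} = d_i+\dots+d_j$. The formulation studied in~\cite{DS} is
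\begin{subequations}\label{eq:milp}
\begin{align}
\min\quad & \sum_{j=1}^n p_j x_j + \sum_{j=1}^n f_j y_j \label{eq:obj}\\
\text{s.t.}\quad & x_1+\dots+x_j \ge d_{1,j} \quad (1 \le j < n), \qquad x_1+\dots+x_n = d_{1,n}, \label{eq:demand}\\
& x_j \le d_{j,n}\, y_j \quad (1 \le j \le n), \label{eq:setup}\\
& x \in \mathbb{R}^n_+, \quad y \in [0,1]^n, \label{eq:bounds}\\
& y \in \mathbb{Z}^n.
\end{align}
\end{subequations}
Dynamic programming solves this problem in polynomial time~\cite{WW}, and its convex hull is known~\cite{BVW}. Nevertheless, Dey and Shah~\cite[Theorem~1]{DS} proved that general trees need at least $2^{(n/2)-1}$ leaves on the instance below. We prove their theorem in a stronger form. Let $F_1=F_2=1$ and $F_n=F_{n-1}+F_{n-2}$ be the Fibonacci numbers.

\begin{theorem}\label{thm:main}
Let $n \ge 1$, and let
\begin{equation}\label{eq:instance}
f_j = 1, \qquad p_j = n-j+1, \qquad d_j = 1 \qquad (1 \le j \le n).
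\end{equation}
Every general branch-and-bound tree that solves \eqref{eq:milp} with these data has at least $F_n \ge 2^{(n/2)-1}$ leaves.
\end{theorem}

Thus the base of the exponential improves from $\sqrt2$ to $(1+\sqrt5)/2$.

The proof in~\cite{DS} finds $OPT$ using the Wagner--Whitin property, and fixes a set-up in every other period, with separate choices for odd and even $n$. For the midpoint of two such set-up vectors, it defines a production vector by five cases, evaluates the cost of each pair of periods by three cases, and sums over the horizon. We replace this construction and its evaluation by a local exchange. Given two optimal solutions, we postpone one unit of production in the first. This saves one unit of cost and violates a single constraint, in which the second solution has enough slack to compensate. The argument looks at only one period where the solutions differ, so there is no need to fix alternate set-ups. This removes the parity distinction and gives the larger bound.

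The lot-sizing ingredients are classical. Moving production between periods is the exchange behind the Wagner--Whitin property~\cite{WW}, rewriting the objective in terms of stock is standard~\cite{PW}, and the inequality $s_{j-1}+y_j \ge 1$ below is a special case of the $(\ell,S)$-inequalities of~\cite{BVW}. We prove everything that we use.

\section{Proof of Theorem~\ref{thm:main}}

Cut the periods $1,\dots,n$ into consecutive blocks of length one or two, the last block being $\{n\}$. Set up only in the first period of each block, and produce there the demand of that block. We call the resulting feasible solution $(x,y)$ a \emph{plan}. Since $y$ marks the beginnings of the blocks, distinct plans have distinct vectors $y$.

There is one plan for $n=1$ and one for $n=2$. For $n \ge 3$, deleting the first block leaves an arbitrary plan on $n-1$ or $n-2$ periods. Hence there are $F_n$ plans. Also, $F_n \ge 2F_{n-2}$ gives $F_n \ge 2^{(n/2)-1}$ by induction.

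\begin{claim}\label{claim:opt}
Every plan is optimal for the instance \eqref{eq:instance}.
\end{claim}

\begin{proof}
For a feasible solution $(x,y)$, let $s_j = x_1+\dots+x_j-j \ge 0$ be the stock after period $j$, so that $s_0=s_n=0$. Since $\sum_j p_jx_j = \sum_j (x_1+\dots+x_j) = \sum_j (j+s_j)$, the cost of $(x,y)$ is
\begin{equation}\label{eq:cost}
\frac{n(n+1)}{2} + \sum_{j=1}^n \left(s_{j-1}+y_j\right).
\end{equation}
Each summand is at least $1$, because $y_j=0$ forces $x_j=0$ and then $s_{j-1}=s_j+1 \ge 1$. In a plan each summand equals $1$, because $(s_{j-1},y_j)$ is $(0,1)$ if $j$ begins a block and $(1,0)$ otherwise.
\end{proof}

It now suffices to show that, in a tree solving the instance, no two plans share a leaf. Suppose that distinct plans $(x,y)$ and $(x',y')$ satisfy the branching constraints of the same leaf $\mathcal N$. Exchanging their names if necessary, choose $j$ with $y_j=0$ and $y'_j=1$. Then $\{j-1,j\}$ is a block of the first plan, so $1<j<n$. The block of the second plan that begins at $j$ ends before period $n$, so $x'_j \le n-j$.

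Postpone one unit in the first plan: obtain $\tilde x$ from $x$ by replacing $(x_{j-1},x_j)=(2,0)$ with $(1,1)$. This lowers the stock $s_{j-1}$ from $1$ to $0$, changes no other stock, and increases production only in period $j$. So $(\tilde x,y)$ satisfies every constraint of the LP at $\mathcal N$ except \eqref{eq:setup} for period $j$; the branching constraints still hold because $y$ is unchanged. By convexity, the midpoint
\[
(\hat x,\hat y) = \tfrac12(\tilde x,y)+\tfrac12(x',y')
\]
satisfies all of those constraints as well. It also satisfies the remaining one:
\[
\hat x_j = \frac{1+x'_j}{2} \le \frac{n-j+1}{2} = d_{j,n}\,\hat y_j .
\]
By Claim~\ref{claim:opt} both plans cost $OPT$, and the postponement saves $p_{j-1}-p_j=1$. Thus $(\hat x,\hat y)$ is a feasible point of the LP at the leaf $\mathcal N$ with cost $OPT-\frac12$, a contradiction. \qed

\begin{remark}
As in the proof in~\cite{DS}, disjunctions involve only the integer variables $y$. The theorem has to be read in this way. If $x$ were allowed too, one could branch on $(s_{j-1}+y_j \le 0) \vee (s_{j-1}+y_j \ge 1)$ for $j=1,\dots,n$ in turn. The first side is always infeasible, and by \eqref{eq:cost} the last node has value $OPT$, so $n+1$ leaves would suffice.
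\end{remark}

\end{document}
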